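# Causal Inference When Surrogate Experiments Fail: The Exact Margin of z-Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much uncertainty remains when the effect of $\mathbf X$ on $\mathbf Y$ is not $z$-identifiable. The *ambiguity* of the effect is the supremum of the total variation distance between its values in two models that agree on the observations and on all surrogate experiments. We consider positive semi-Markovian models in which every observed variable has $q\ge2$ values and the treatments satisfy overlap at a fixed level $\delta\in(0,1/q]$. The infimum of the ambiguity, over all diagrams and effects that are not $z$-identifiable, is exactly

$$1-\frac{1}{\lfloor\sqrt q\rfloor}.$$

Under these assumptions, with four or more values, an effect is either $z$-identifiable or has ambiguity at least $1/2$. With two or three values there is no such margin: surrogate experiments can fail to identify an effect and still determine it to any prescribed accuracy in every such model. We also show that the formula fails if overlap is dropped or if the available experiments form an arbitrary family.

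## 1 Introduction

A completeness theorem tells an investigator when to stop looking for an exact formula. It does not say whether to stop looking for an accurate one.

For observational data, identifiability was settled by [Huang and Valtorta, 2006; Shpitser and Pearl, 2006], building on the C-components of [Tian and Pearl, 2002a]. [Bareinboim and Pearl, 2012] introduced $z$-identifiability (*zID*), in which experiments on all subsets of a surrogate set $\mathbf Z$ are also available, and gave a complete algorithm for it. Arbitrary families of experiments were treated by [Lee, Correa, and Bareinboim, 2019] and, under positivity, by [Kivva et al., 2022]. When these algorithms fail, two models agree on the data and disagree on the effect. The theorems do not say how large the disagreement can be made.

For instance, take $X\to Y$ with a hidden common cause $U$ that is uniform modulo $q$. The model $X=U,\ Y=X-U$ and the model $X=U,\ Y=0$ produce the same data. Under $do(x)$, the outcome is uniform in the first and constant in the second, so the distance is $1-1/q$. The classical counterexamples are parity constructions of this kind, which suggests that every failure hides about as much.

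It does not. A variable may have two jobs: passing hidden dependence along a confounding path, and carrying the result of that confounding to the outcome. With $s^2$ values it can give $s$ values to each job. We show that there are diagrams in which no other use of the values does appreciably better. In these diagrams eight values hide essentially no more than four, and three hide essentially nothing.

Quantitative work on unidentified effects has mostly concerned a given problem instance. It includes the bounds of [Manski, 1990; Balke and Pearl, 1997; Kang and Tian, 2006] and the programs of [Zhang, Tian, and Bareinboim, 2022; Duarte et al., 2024]. Narrow intervals were derived from conditions on the data or on the confounder by [Li et al., 2023; Jiang, Wei, and Kocaoglu, 2023]. Closest to our measure is that of [Maringgele and Etesami, 2026], who fix a diagram and its observational distribution and maximize the width of the bounds over the outcomes of future experiments. We maximize over all the data and then minimize over diagrams, which measures how far the completeness theorem itself can be strengthened.

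For positive models with $q$ values per observed variable and overlap $0<\delta\le1/q$, our contributions are the following.

- Every effect that is not *zID* has ambiguity at least $1-1/\lfloor\sqrt q\rfloor$, and its ambiguity is nonzero even for $q=2,3$ (Theorems 1 and 2).

- The constant is optimal for every $q$. Explicit diagrams of size polynomial in $q$, $1/\delta$ and $1/\varepsilon$, with one treatment and one outcome, come within $\varepsilon$ of it (Theorem 3). This is the main result.

- For $q\le3$, surrogate experiments in these diagrams reduce the ambiguity from $1-\delta$ to at most $\varepsilon$ without identifying the effect (Corollary 2).

Section 5 shows what happens without overlap and with other families of experiments.

## 2 Notation and Definitions

We work with acyclic semi-Markovian causal models [Pearl, 2000]. Each bidirected edge of the diagram $G$ carries a hidden variable, each observed variable has a private noise, and all of these are independent. An observed variable is a function of its parents, its noise, and the hidden variables on its edges. Observed variables have finite domains, and hidden variables are unrestricted.

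The sets $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf V$ are disjoint, and a treatment value $\mathbf x$ is fixed. We write $P_{\mathbf x}$ for $P(\cdot\mid do(\mathbf x))$ and $G_{\mathbf A}$ for the subgraph induced by $\mathbf A$. The *data* of a model are the distributions $P_{\mathbf z'}(\mathbf V\setminus\mathbf Z')$ for all $\mathbf Z'\subseteq\mathbf Z$ and all levels $\mathbf z'$, including $\mathbf Z'=\emptyset$. A model is *positive* if all these distributions have full support.

**Definition 1** ($z$-identifiability [Bareinboim and Pearl, 2012], with positivity made explicit). *The effect $P_{\mathbf x}(\mathbf Y)$ is zID in $G$ if any two positive models of $G$ with the same data have the same $P_{\mathbf x}(\mathbf Y)$.*

**Definition 2** ($(q,\delta)$-model). *A $(q,\delta)$-model is a positive model in which every observed variable has $q$ values and the following overlap condition holds. In every distribution of the data, each $X_i\in\mathbf X$ equals $x_i$ with probability at least $\delta$, given any values of its unmanipulated proper ancestors in $G$.*

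These conditions concern the data alone.

**Definition 3** (Ambiguity). *The ambiguity $\mathrm{Amb}_{q,\delta}$ of $P_{\mathbf x}(\mathbf Y)$ given $\mathbf Z$ is the supremum of*
$$\max_{O}\ \big|P^1_{\mathbf x}(\mathbf Y\in O)-P^2_{\mathbf x}(\mathbf Y\in O)\big|$$
*over all pairs $M^1,M^2$ of $(q,\delta)$-models of $G$ with the same data.*

Throughout, $q\ge2$ and $s=\lfloor\sqrt q\rfloor$. Except in Theorem 4, $0<\delta\le1/q$.

Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G_{\mathbf V\setminus\mathbf X}$, including $\mathbf Y$. A *C-component* is a connected component of the bidirected part of a graph. The next definition and lemma specialize the criterion of [Lee, Correa, and Bareinboim, 2019; Kivva et al., 2022].

**Definition 4** ($z$-hedge). *A $z$-hedge is a pair $\mathbf S\subsetneq\mathbf F$ such that:*

1. *$\mathbf S$ is a C-component of $G_{\mathbf D}$;*
2. *$G_{\mathbf F}$ has a single C-component;*
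3. *every node of $\mathbf F$ has a directed path to $\mathbf S$ in $G_{\mathbf F}$; and*
4. *$\mathbf F\setminus\mathbf S$ contains no member of $\mathbf Z$.*

Such an $\mathbf F$ contains a treatment. Indeed, some node of $\mathbf F\setminus\mathbf S$ shares a bidirected edge with $\mathbf S$. That node is outside $\mathbf D$, so its directed path to $\mathbf S$ meets $\mathbf X$.

**Lemma 1.** *If $P_{\mathbf x}(\mathbf Y)$ is not zID, there is a $z$-hedge.*

*Proof.* Put $Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$. We use two facts about positive models [Tian and Pearl, 2002b]. If $\mathbf A'\subseteq\mathbf A$ contains its ancestors in $G_{\mathbf A}$, then $Q[\mathbf A']$ is a marginal of $Q[\mathbf A]$. Also, $Q[\mathbf A]$ is the product of the factors $Q[\mathbf A']$ over the C-components $\mathbf A'$ of $G_{\mathbf A}$, and each factor is computable from $Q[\mathbf A]$. In particular,
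$$P_{\mathbf x}(\mathbf y)=\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf S}Q[\mathbf S],$$
where $\mathbf S$ ranges over the C-components of $G_{\mathbf D}$.

For each $\mathbf S$, start from $\mathbf F=\mathbf V\setminus(\mathbf Z\setminus\mathbf S)$, so that $Q[\mathbf F]$ belongs to the data. Alternately replace $\mathbf F$ by the ancestors of $\mathbf S$ in $G_{\mathbf F}$ and by the C-component of $G_{\mathbf F}$ containing $\mathbf S$. Both steps keep $Q[\mathbf F]$ computable. If every $\mathbf S$ ends with $\mathbf F=\mathbf S$, the effect is *zID*. Any other fixed point is a $z$-hedge. □

## 3 A Lower Bound for Every z-Hedge

Fix a $z$-hedge. Our constructions use the following objects.

- For $V\in\mathbf F\setminus\mathbf S$, let $c(V)$ be the next node on a shortest directed path to $\mathbf S$ in $G_{\mathbf F}$. Iterating $c$ gives the *route* of $V$, which includes $V$ and stops on reaching $\mathbf S$.
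- For $V\in\mathbf D\setminus\mathbf Y$, let $d(V)$ be the next node on a shortest directed path to $\mathbf Y$ in $G_{\mathbf D}$.
- Let $T$ be a bidirected spanning tree of $\mathbf F$, and $T'$ one of $\mathbf S$.

It is enough to build models on an alphabet $\Sigma$ with $2\le|\Sigma|\le q$. To pass to $q$ values, map the values of each variable onto $\Sigma$, keeping each $x_i$ alone in its fibre. A variable reads only the images of its parents and outputs a uniform element of the appropriate fibre. If each treatment is uniform on $\Sigma$ and independent of the other variables in the data, overlap holds at level $1/|\Sigma|\ge\delta$.

The first result runs the parity construction of [Shpitser and Pearl, 2006] in one register and carries its output to $\mathbf Y$ in a second.

**Theorem 1.** *If there is a $z$-hedge, then $\mathrm{Amb}_{q,\delta}\ge1-1/s$.*

*Proof.* Assume $s\ge2$, since otherwise there is nothing to prove. Each variable is a pair $(h_V,g_V)\in\mathbb Z_s^2$.

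Put an independent uniform element of $\mathbb Z_s$ on each edge of $T$, with a plus sign at one endpoint and a minus sign at the other. Let $n_V$ be the signed sum at $V$. Then $n$ is uniform among the vectors on $\mathbf F$ that sum to zero. Define $n'$ on $\mathbf S$ in the same way from $T'$. Put
$$\sigma_V=\sum_{V':\,c(V')=V}h_{V'}.$$

In $M^1$, set $h_V=\sigma_V+n_V$ for $V\in\mathbf F$. In $M^2$, set $h_V=n'_V$ for $V\in\mathbf S$. All other $h_V$ are private and uniform. In both models, $g_V$ is private and uniform outside $\mathbf D$, and
$$g_V=\mathbf 1[V\in\mathbf S]\,h_V+\sum_{V':\,d(V')=V}g_{V'}\qquad(V\in\mathbf D).\tag{1}$$
Finally, in both models, add private noise to every equation (1) and to $h_V$ at one fixed node of $\mathbf S$. Each noise has full support and is zero with probability $1-\eta$.

In $M^1$, the map $n\mapsto h_{\mathbf F}$ is triangular, and
$$\sum_{V\in\mathbf F}(h_V-\sigma_V)=\sum_{V\in\mathbf S}h_V.$$
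So in both models $\sum_{\mathbf S}h_V$ is distributed as the noise, and $h$ is uniform given this sum.

No equation for $h$ reads a member of $\mathbf Z$. An experiment on $\mathbf Z'$ therefore leaves the other coordinates of $h$ unchanged. Since the equations for $g$ are shared, the models have the same data. These data are positive, and in them each treatment is uniform and independent of all other variables.

Now apply $do(\mathbf x)$ and let $\eta\to0$. By (1), $\sum_{\mathbf Y}g_V=\sum_{\mathbf S}h_V$. This is zero in $M^2$. In $M^1$ it is a constant plus $\sum_{V\in\mathbf B}n_V$, where $\mathbf B$ consists of $\mathbf S$ and the nodes whose routes contain no treatment. As $\mathbf B$ is a nonempty proper subset of $\mathbf F$, some edge of $T$ leaves it, and the sum is uniform. The probabilities of $\sum_{\mathbf Y}g_V=0$ thus tend to $1/s$ in $M^1$ and to $1$ in $M^2$. □

Taking $q=4$ gives the converse of Lemma 1.[^1] For $q=2,3$ the bound is zero, but the effect is still not determined exactly.

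[^1]: We use this criterion in place of Theorem 3 of [Bareinboim and Pearl, 2012], whose condition is not necessary. In the diagram $W\to X\to Y\leftarrow Z$ with $X\leftrightarrow Z\leftrightarrow W\leftrightarrow Y$, the pair $(\{Y\},\mathbf V)$ rules out ordinary identification, and $X$ does not intercept $Z\to Y$. Yet there is no $z$-hedge, and $P_x(y)=\sum_{z,w}P(z)P(w)P_z(y\mid x,w)$.

**Theorem 2.** *If there is a $z$-hedge, then $\mathrm{Amb}_{q,\delta}>0$ for every $q\ge2$.*

*Proof.* Use the alphabet $\{\pm1\}$. For $V\in\mathbf D$, let $\tau_V=v\prod_{d(V')=V}v'$. Define base kernels $p_V=(1+\tau_V/2)/2$ on $\mathbf D\setminus\mathbf S$ and $p_V=1/2$ elsewhere. We specify models by their kernels given parents and hidden variables. Unmentioned nodes use $p_V$.

In $M^2$, a node $V\in\mathbf S$ has kernel $(1+a\tau_Vn'_V)/2$. Here $n'_V$ is the product of independent uniform signs on the edges of $T'$ at $V$.

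For $M^1$, let $\mathbf N=(\mathbf F\cap\mathbf D)\setminus\mathbf S$. For each $\mathbf B\subseteq\mathbf N$, put a separate family of uniform signs on $T$, with products $n^{\mathbf B}_V$. Let $\chi^{\mathbf B}_V$ be the product of two factors:

- $\tau_V$ if $V\in\mathbf S$, $\tau_V/2$ if $V\in\mathbf B$, and $v$ otherwise;
- the product of the values $v'$ with $c(V')=V$ and $V'\notin\mathbf B$.

A node $V\in\mathbf F$ has kernel $p_V+\frac b2\sum_{\mathbf B}\chi_V^{\mathbf B}n_V^{\mathbf B}$. The added term is odd in $v$, so this is a positive kernel for small $b>0$. Choose $a>0$ with $a^{|\mathbf S|}=b^{|\mathbf F|}$.

A product of the $n_V^{\mathbf B}$ over a nonempty proper subset of $\mathbf F$ has mean zero, and the product over all of $\mathbf F$ is one. Also $\prod_{\mathbf F}\chi_V^{\mathbf B}=2^{-|\mathbf B|}\prod_{\mathbf S\cup\mathbf B}\tau_V$. Hence, if no node of $\mathbf F$ is manipulated, the law in $M^1$ is
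$$\Big(1+a^{|\mathbf S|}\prod_{V\in\mathbf S}\tau_V\Big)\prod_{V\text{ unmanipulated}}p_V.$$
If some node of $\mathbf F$ is manipulated, the first factor disappears. The same description holds for $M^2$ with $\mathbf S$ in place of $\mathbf F$.

Since $\mathbf Z\cap\mathbf F\subseteq\mathbf S$, the data agree. They are positive, and the treatments are uniform and independent of everything else. Under $do(\mathbf x)$, the product $\prod_{\mathbf Y}v=\prod_{\mathbf D}\tau_V$ has mean $0$ in $M^1$ and mean $a^{|\mathbf S|}2^{-|\mathbf D\setminus\mathbf S|}$ in $M^2$. □

## 4 Diagrams That Match the Bound

Theorem 1 leaves $q-s^2$ values idle and uses only linear mechanisms. We now construct diagrams in which neither restriction loses anything appreciable.

The diagram $G(k,m)$ has a treatment $X$, an outcome $Y$, a path $X\to R_0\to Y$, and $k$ directed *lines*
$$E_i\to R_i\to Z_{i,1}\to W_{i,1}\to Z_{i,2}\to\cdots\to Z_{i,m}\to W_{i,m}\to Y\qquad(1\le i\le k).$$
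We call the $E_i$ *sources* and the $W_{i,t}$ *relays*. List them in the order
$$E_1,W_{1,1},\dots,W_{1,m},\ E_2,W_{2,1},\dots,W_{k,m},$$
and insert a new node, a *spacer*, before each. Call the resulting list $C_1,\dots,C_L$, where $L=2k(m+1)$. Every spacer and every relay has an arrow into $X$. The sources do not. Add the bidirected paths
$$R_0\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow C_L\leftrightarrow X,\qquad R_0\leftrightarrow R_1\leftrightarrow\cdots\leftrightarrow R_k.$$
Finally, add a node $Z_0$ with $Z_0\to X$ and $X\leftrightarrow Z_0\leftrightarrow R_0$. The surrogate set $\mathbf Z$ consists of $Z_0$ and all the $Z_{i,t}$.

The sets $\mathbf S=\{R_0,\dots,R_k\}$ and $\mathbf F=\mathbf S\cup\{C_1,\dots,C_L,X\}$ form a $z$-hedge, so $P_x(Y)$ is not *zID*.

**Theorem 3.** *For every $q\ge2$, $\delta\in(0,1/q]$ and $\varepsilon\in(0,1)$, there are $k,m$, polynomially bounded in $q$, $1/\delta$ and $1/\varepsilon$, such that in $G(k,m)$*
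$$\mathrm{Amb}_{q,\delta}\le1-\frac1s+\varepsilon.$$

The strategy is to find one distribution $\nu$, common to two given models, such that $P_x(Y)$ nearly dominates $\nu/s$ in both. If an experiment can confine a suitably placed relay to $s$ values, cutting the confounding path there costs a factor $s$. If it cannot, the relays are so noisy that each line delivers at most $s$ distinct messages, which again costs a factor $s$.

For probability measures, write $\mu\preceq_\alpha s\pi$ if $\mu(O)\le s\pi(O)+\alpha$ for every event $O$. This relation survives applying the same Markov kernel to both measures, because it extends from indicators to functions with values in $[0,1]$. It also survives averaging over a common mixing variable.

**Lemma 2.** *Let $\pi$ be a product probability measure on $\Omega_0\times\Omega_1\times\cdots\times\Omega_\ell$, where $\ell\ge2$ and $|\Omega_i|\le s$ for $i\ge1$. Suppose that, after deleting any one coordinate $i\ge1$, the marginals of $\mu$ and $\pi$ are within total variation $\alpha$. Then $\mu\preceq_{\alpha'}s\pi$, with $\alpha'=\ell\alpha+(1-1/s)^{\ell-1}$.*

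*Proof.* Let $a_i$ be a most probable value of coordinate $i$ under $\pi$. Its probability is at least $1/s$. For $1\le i<\ell$, let $O_i$ be the part of an event $O$ on which $i$ is the first positive index with $\omega_i=a_i$. Let $O_i'$ be its projection onto the other coordinates. Then
$$\mu(O_i)\le\mu_{-i}(O_i')\le\pi_{-i}(O_i')+\alpha\le s\pi(O_i)+\alpha.$$
The rest of $O$ lies in the event that $\omega_i\ne a_i$ for all $1\le i<\ell$. This event does not involve coordinate $\ell$, so its $\mu$-probability is at most $(1-1/s)^{\ell-1}+\alpha$. Sum these bounds, noting that the $O_i$ are disjoint. □

Call a $q\times q$ stochastic matrix *$\eta$-narrow* if some row puts mass at least $1-\eta$ on $s$ entries. Any stochastic matrix can be realized as a random map by drawing the image of each input independently from its row. The next lemma uses the familiar coalescence of such maps, as in [Propp and Wilson, 1996]. It is where the integer part of $\sqrt q$ enters.

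**Lemma 3.** *Realize a sequence of $q\times q$ stochastic matrices as independent random maps. If at least $m$ of the matrices are not $\eta$-narrow, the composite map takes more than $s$ values with probability at most $q^3/(\eta^2m)$.*

*Proof.* In a matrix that is not $\eta$-narrow, every row has at least $s+1$ entries exceeding $\eta/q$. Since $(s+1)^2>q$, among any $s+1$ rows, two have such an entry in the same column.

Call a step *active* if its matrix is not $\eta$-narrow and the current image has more than $s$ elements. Given the past, an active step shrinks the image with probability at least $(\eta/q)^2$. The image never grows and shrinks fewer than $q$ times, so the expected number of active steps is at most $q^3/\eta^2$. If the final image has more than $s$ elements, at least $m$ steps were active. Apply Markov's inequality. □

*Proof of Theorem 3.* Set
$$\ell=1+\Big\lceil s\ln\frac6\varepsilon\Big\rceil,\qquad\eta=\frac{\varepsilon\delta}4,\qquad\gamma=\frac{\varepsilon\delta^2}{6\ell},$$
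$$N=\Big\lceil\frac{\ln q}{\gamma^2}\Big\rceil,\qquad k=N\ell,\qquad m=\Big\lceil\frac{6\ell q^3}{\varepsilon\eta^2}\Big\rceil.$$
Fix two $(q,\delta)$-models with the same data. Each object below is defined in both, and we call it *common* if the two versions coincide.

Let $U_0,\dots,U_L$ be the hidden variables along the path $R_0\leftrightarrow C_1\leftrightarrow\cdots\leftrightarrow X$, so that $C_j$ reads $U_{j-1}$ and $U_j$. Let $\Lambda$ collect the exogenous inputs of $R_0,\dots,R_k$ other than $U_0$.

**Step 1: factoring the effect.** Because of the spacers, no two sources or relays share a hidden variable, and none of them reads $U_0$ or $\Lambda$. Thus $B=(U_0,E_1,\dots,E_k)$ has a product law $\pi$, unaffected by interventions on $X$ or $\mathbf Z$, and
$$P_x(Y)=\pi\Psi\Gamma.\tag{2}$$
The kernel $\Psi$ draws $\Lambda$ and computes $(R_0,\dots,R_k)$ from $B$ with $X=x$. The kernel $\Gamma$ passes each $R_i$ with $i\ge1$ independently down its line and then generates $Y$ from its parents.

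The kernel $\Gamma$ is common. The matrix of the relay $W_{i,t}$ is given by the experiments on $Z_{i,t}$. The nodes $Z_{i,t}$ and $Y$ have no bidirected edges, so their kernels are observed conditional probabilities.

**Step 2: choosing an experiment.** For each relay whose matrix is $\eta$-narrow, set its parent to a value whose row witnesses this. Set the other surrogates arbitrarily. Let $\mathbb P$ be the law of all variables under this intervention on $\mathbf Z$.

Let $f(u,c)$ be the probability that the mechanism of $X$ outputs $x$ when $U_L=u$ and its parents among the $C_j$ take their values from $c=(c_1,\dots,c_L)$. This function does not depend on the source coordinates of $c$. Define
$$H_j(c)=\mathbb E\big[f(U_L,c)\mid C_{>j}=c_{>j}\big].$$
For $1\le j\le L$, the pair $(U_0,C_{<j})$ is independent of $(C_{>j},U_L)$. Also,
$$\mathbb P(du_0,c,x)=\mathbb E\big[\mathbf 1\{U_0\in du_0,\ C=c\}\,f(U_L,c)\big].$$
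Dropping the requirement $C_j=c_j$ from the indicator gives
$$\mathbb P(du_0,c,x)\le\mathbb P(du_0,c_{-j})\,H_j(c).\tag{3}$$
If $C_j$ is a source, we may instead sum over $c_j$, obtaining
$$\mathbb P(du_0,c_{-j},x)=\mathbb P(du_0,c_{-j})\,H_j(c).\tag{4}$$
So at a source, $H_j(c)=\mathbb P(x\mid c_{-j})$ is common. It is at least $\delta$, because all of $C_1,\dots,C_L$ are ancestors of $X$ in the diagram.

**Step 3: finding a stable window.** We use a pigeonhole argument on information, of the kind used for correlation rounding by [Raghavendra and Tan, 2012]. The mutual information $J_j=I(U_L;C_{>j})$ is nonnegative and nonincreasing in $j$. Since $U_L$ is independent of $C_{<L}$,
$$J_0=I(U_L;C_L\mid C_{<L})\le\ln q.$$
For $j\le j'$, the difference $J_j-J_{j'}$ is the expected Kullback–Leibler divergence between the laws of $U_L$ given $C_{>j}$ and given $C_{>j'}$. As $0\le f\le1$, the inequalities of Pinsker and Jensen yield
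$$\mathbb E|H_j(C)-H_{j'}(C)|\le\sqrt{(J_j-J_{j'})/2}.$$

Divide the list into $N$ consecutive windows, each containing the sources, relays and spacers of $\ell$ lines. The decreases of $J$, summed over all windows and both models, total at most $2\ln q$. Hence there is a window in which, for both models,
$$\mathbb E|H_j(C)-H_{j'}(C)|\le\gamma\quad\text{for all positions }j,j'\text{ in the window.}\tag{5}$$

**Step 4: a common distribution.** Let $j^*$ be the position of the last source in this window, and put $H=H_{j^*}$. This function is common, is at least $\delta$, and depends on no source in the window. Define
$$\widetilde{\mathbb P}(du_0,c)=\frac{\mathbb P(du_0,c,x)}{H(c)}.$$
By (4) at $j^*$, this is a probability measure. It satisfies $\widetilde{\mathbb P}(c)\le\mathbb P(c)/\delta$.

Let $\mu$ be its marginal on $B$, and put $\nu=\mu\Psi\Gamma$. Under $\mathbb P$, the variable $\Lambda$ is independent of $(U_0,C,X)$. Therefore
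$$(\mu\Psi)(r)=\sum_c\frac{\mathbb P(c,x,r)}{H(c)},$$
which is common. So $\nu$ is common. We claim that in each model
$$\nu\preceq_{\varepsilon/2}sP_x(Y).\tag{6}$$

*Case 1: some relay $C_j$ in the window is $\eta$-narrow.* By Step 2, there is a set $K$ of $s$ values with $\mathbb P(C_j\notin K)\le\eta$. Put
$$\theta(c)=\mathbf 1[c_j\in K]\,\frac{H(c)}{\max\{H(c),H_j(c)\}}.$$
By (3),
$$\theta(c)\,\widetilde{\mathbb P}(du_0,c)\le\mathbf 1[c_j\in K]\;\mathbb P(du_0,c_{-j}).$$
Summing over all relay and spacer coordinates shows that the marginal of $\theta\widetilde{\mathbb P}$ on $B$ is at most $s\pi$.

Moreover, $1-\theta\le\mathbf 1[c_j\notin K]+|H_j-H|/\delta$. By (5), the mass of $(1-\theta)\widetilde{\mathbb P}$ is at most
$$\frac\eta\delta+\frac\gamma{\delta^2}\le\frac\varepsilon2.$$
Thus $\mu\preceq_{\varepsilon/2}s\pi$. Applying $\Psi\Gamma$ and using (2) gives (6).

*Case 2: no relay in the window is $\eta$-narrow.* Let $C_j$ be any source in the window. Since $H$ does not depend on $c_j$, equation (4) gives
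$$\widetilde{\mathbb P}(du_0,c_{-j})=\mathbb P(du_0,c_{-j})\,\frac{H_j(c)}{H(c)}.$$
By (5), once this source is deleted, the marginals of $\mu$ and $\pi$ are within total variation $\gamma/\delta$.

Within $\Gamma$, realize each of the window's $\ell$ lines as a composite random map $\Phi_i$ from the values of $R_i$ to those of $W_{i,m}$. These maps and $\Lambda$ are drawn independently of $B$, whether $B$ has law $\pi$ or $\mu$. By Lemma 3, all $\ell$ maps take at most $s$ values, except with probability at most $\ell q^3/(\eta^2m)\le\varepsilon/6$.

Condition on $\Lambda$ and on maps with this property. The message $\Phi_i(R_i)$ is now a function of $E_i$ alone, with at most $s$ values. Take these $\ell$ messages as the coordinates $1,\dots,\ell$ of Lemma 2. Take $U_0$ and the sources outside the window as coordinate $0$. Under $\pi$ these coordinates are independent, and the hypothesis on marginals holds with $\alpha=\gamma/\delta$.

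The outcome is generated from these coordinates by the same kernel under $\pi$ and $\mu$. Applying Lemma 2 and averaging over $\Lambda$ and the maps gives (6), since the total error is at most
$$\frac{\ell\gamma}\delta+\Big(1-\frac1s\Big)^{\ell-1}+\frac\varepsilon6\le\frac\varepsilon2.$$

**Step 5: comparing the models.** For any set $O$ of outcomes, (6) gives
$$P^1_x(O)-P^2_x(O)=1-P^1_x(O^c)-P^2_x(O)\le1-\frac{\nu(O^c)+\nu(O)-\varepsilon}{s}\le1-\frac1s+\varepsilon.$$
The same holds with the models exchanged. □

**Corollary 1** (exact margin). *For every $q\ge2$ and $\delta\in(0,1/q]$, the infimum of $\mathrm{Amb}_{q,\delta}$ over all diagrams and effects that are not zID is $1-1/\lfloor\sqrt q\rfloor$. The infimum is the same for ordinary identifiability, that is, with $\mathbf Z=\emptyset$.*

*Proof.* The first claim combines Lemma 1 with Theorems 1 and 3.

For the second, delete $Z_0$, which leaves the hedge and the proof of Theorem 3 intact. The remaining surrogates have no bidirected edges. Each experimental distribution is therefore obtained from $P(\mathbf v)$ by dividing out the factors $P(z\mid pa_Z)$ of the manipulated nodes. These factors do not involve $X$, so overlap in $P$ implies overlap in every experiment. The ambiguity is thus unchanged when the experiments are withheld. □

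Suppose we accept any effect whose ambiguity is at most a tolerance $w$. For $0\le w<1-1/s$, we accept exactly the *zID* effects, so a complete test for *zID* is also complete for this approximate problem. For $w>1-1/s$, it is not.

The hedge in $G(k,m)$ avoids $\mathbf Z$ altogether, so it is an obstruction of the kind in Theorem 2 of [Bareinboim and Pearl, 2012]. The experiments can nevertheless remove almost all of the uncertainty.

**Corollary 2.** *Let $q\in\{2,3\}$. In the diagram of Theorem 3, the ambiguity is $1-\delta$ without experiments and lies in $(0,\varepsilon]$ with them.*

*Proof.* The second claim follows from Theorems 2 and 3. Without experiments, $P_x(y)\ge P(x,y)$ and $P(x)\ge\delta$ bound the ambiguity by $1-\delta$.

For the reverse inequality, put a Bernoulli($\delta$) bit $U$ on $Z_0\leftrightarrow R_0$ and a fair bit $U'$ on $Z_0\leftrightarrow X$. Let $Z_0=U\oplus U'$, and let $X=x$ exactly when $Z_0\oplus U'=1$. In model $i\in\{0,1\}$, let $R_0=i$ if $X=x$ and $U=0$, and let $R_0$ be a fair bit otherwise. Let $Y$ copy $R_0$ with small noise, and make all other variables independent and uniform.

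The event $\{X=x,U=0\}$ never occurs naturally, so the models have the same positive distribution, with overlap $\delta$. Under $do(x)$ this event has probability $1-\delta$. □

## 5 The Role of the Assumptions

The margin does not depend on the value of $\delta\in(0,1/q]$, but it does depend on fixing some positive $\delta$ before choosing the diagram.

**Theorem 4.** *Let $q\ge4$, and require positivity but no overlap. Then every effect that is not zID has ambiguity $1$.*

*Proof.* Use the notation of Theorem 1 with arithmetic modulo $2$, keeping the equations for $g$ and their noise. Make the bits on $T$ Bernoulli($\eta$), and keep separate fair bits on $T'$. Choose a treatment in $\mathbf F$ whose route contains no other treatment, and let $V^*\in\mathbf S$ be the end of that route. Encode $\mathbf x$ so that this treatment has $h=1$ and the others have $h=0$.

On $\mathbf F\setminus\mathbf S$, set $h_V=\sigma_V+n_V$. Outside $\mathbf F$, let $h_V$ be a private fair bit. A node $V\in\mathbf S$ tests whether $\sigma_V+n_V=\mathbf 1[V=V^*]$. If the test succeeds, then in model $i\in\{0,1\}$ it outputs $h_V=n'_V+i\,\mathbf 1[V=V^*]$. Otherwise it outputs a private fair bit.

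Without an intervention on $\mathbf X$, we have $\sum_{\mathbf S}(\sigma_V+n_V)=0$, so some test fails. Hence $h_{\mathbf S}$ is uniform and independent of the other coordinates of $h$ in both models. Those coordinates have full support. As in Theorem 1, the data agree and are positive.

Under $do(\mathbf x)$, all tests succeed whenever the bits on $T$ are zero. So $\sum_{\mathbf Y}g_V=i$ with probability tending to one as $\eta\to0$. □

The margin also depends on the family of experiments that defines *zID*. For the arbitrary families of [Lee, Correa, and Bareinboim, 2019], no number of values guarantees a positive margin.

**Theorem 5.** *Let $G$ consist of $X\to Y$ and of $Z_j\to X$, $X\leftrightarrow Z_j\leftrightarrow Y$ for $j=1,\dots,k$. The effect $P_x(Y)$ is not identifiable, over unrestricted finite domains, from the experiments on proper subsets of $\mathbf Z$. Yet two $(q,\delta)$-models that agree on those experiments have effects within total variation $(1-1/q)^k/\delta$.*

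*Proof.* By [Kivva et al., 2022], for a bidirected-connected set $\mathbf S$, the factor $Q[\mathbf S]$ is identifiable from a family of positive experimental distributions only if it is identifiable from one of them. Here $P_x(Y)=Q[\{Y\}]$, and each available experiment leaves some hedge $\{Z_j,X,Y\}$ intact. This proves the first claim.

For every level $\mathbf z$ we have $P_x(y)=P_{\mathbf z}(y\mid x)$. Let $O_{\mathbf z}$ be the event that the natural value of every $Z_j$ differs from $z_j$. By averaging over levels, some $\mathbf z$ has $P(O_{\mathbf z})\le(1-1/q)^k$. Put
$$a(y)=P(O_{\mathbf z}^c,\ X_{\mathbf z}=x,\ Y_{\mathbf z}=y).$$
Inclusion–exclusion, as in [Kang and Tian, 2006], gives
$$a(y)=\sum_{\emptyset\ne\mathbf B\subseteq\mathbf Z}(-1)^{|\mathbf B|+1}P_{\mathbf z\setminus\mathbf b}(\mathbf b,x,y),$$
where $\mathbf b$ is the restriction of $\mathbf z$ to $\mathbf B$. Thus $a$ is common to the two models.

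Let $p\ge\delta$ be the larger of their two values of $P_{\mathbf z}(x)$. Both effects dominate $a/p$, whose total mass is at least $1-P(O_{\mathbf z})/\delta$. □

## Conclusion

For positive models with $q$ values per observed variable and fixed overlap $0<\delta\le1/q$, a failure of $z$-identification guarantees worst-case ambiguity $1-1/\lfloor\sqrt q\rfloor$, and no larger constant holds for all diagrams. The margin is $0$ for two or three values, $1/2$ for four through eight, and $2/3$ for nine through fifteen.

The lower bound concerns the least favourable data, so a particular data set may give much narrower bounds. The matching example holds for all data that satisfy the assumptions. We have not determined whether the infimum is attained when $q\ge4$, what it becomes for $\delta>1/q$, or what it is for two or three values without overlap.
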